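# Graph Edit Distance and Its $n$-Metrics Are Lattice-Hard to Approximate Within $m^{2-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable metrics and $n$-metrics for graphs serve as substitutes for alignment distances that are hard to compute, above all the edit distance. We determine how faithful such a substitute can be in the worst case. For graphs on $m$ nodes, the number of non-isomorphic pairs is an $n$-metric, is computable in quasi-polynomial time, and is within a factor $m^2$ of the edit cost of the best consistent alignment. We prove that the exponent $2$ is optimal, assuming that the closest vector problem cannot be approximated within a polynomial factor in quasi-polynomial time. Under this assumption, for every fixed $\varepsilon>0$, no quasi-polynomial algorithm can distinguish graphs that differ, after relabeling, by a matching of at most $m^{\varepsilon}$ edges from graphs at distance at least $m^{2-\varepsilon}$ in the cut norm. This settles the approximation exponent for any fixed number of graphs, including two, under element-wise, operator and cut norms. We also show that, for the edit distance, NP-hardness under Karp reductions cannot extend beyond the factor $O(m\log m)$ unless the polynomial hierarchy collapses.

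## 1 Introduction

Two graphs on $m$ nodes, with adjacency matrices $A$ and $A'$, are usually compared through

$$d(A,A')=\min_P\|AP-PA'\|=\min_P\|A-PA'P^\top\|,\tag{1}$$

where $P$ ranges over the permutation matrices. For the element-wise $1$-norm, $d$ is twice the *edit distance*, the least number of edge insertions and deletions that make the graphs isomorphic. For the Frobenius norm, $d^2$ is twice the edit distance.

Safavi and Bento (2019) extend (1) to $n$ graphs. They ask for a score that comes with consistent alignments, obeys a generalized triangle inequality, and is tractable. Their distance $d_{\mathcal G}$ has the first two properties, and they obtain the third by convex relaxation. None of the three requirements forces the tractable score to be close to $d_{\mathcal G}$. The following task shows why this matters.

**Diameter estimation:** The triangle inequality lets us estimate the diameter of a set of graphs within a factor $2$ from linearly many distance evaluations. What we estimate, however, is the diameter in the substitute metric. We would like it to reveal, at the very least, whether the graphs are all nearly identical or all far apart.

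This raises three questions.

1. How close to $d$, or to $d_{\mathcal G}$, can a tractable score be?
2. Do the metric and consistency requirements worsen the best exponent?
3. Can the answer be derived from NP-hardness?

Any multiplicative approximation of $d$ decides graph isomorphism, for which Babai (2016) gave a quasi-polynomial algorithm. We therefore count quasi-polynomial time as tractable, which only strengthens our lower bounds.

Assuming that lattice problems are hard to approximate within polynomial factors (Assumption 1), we show that (a) no tractable score is within $m^{2-\varepsilon}$ of the edit distance, or of its extension to $n$ graphs. Since an isomorphism test already achieves $m^2$, it follows that (b) the best exponent is attained by a true $n$-metric with consistent alignments. Finally, (c) a Karp reduction from an NP-complete problem cannot prove this, unless the polynomial hierarchy collapses.

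The proof uses a graph with an unusual near-symmetry: one relabeling changes just two pairs of nodes, while a power of it changes $\Omega(m^2)$ pairs. Such a graph measures an integer of size up to about $m^2$ at a cost of two edits per unit. We use one copy per variable of an integer linear system.

## 2 Related work

Bento and Ioannidis (2018) construct tractable pseudometrics for two graphs, and Safavi and Bento (2019) do so for $n$ graphs. Grohe (2024) surveys the distances (1). Arora, Frieze and Kaplan (2002) approximate the edit distance with additive error $\varepsilon m^2$ in time $m^{O(\varepsilon^{-2}\log m)}$. Dahan, Grohe, Neuen and Novotný (2026) achieve this error in polynomial time when $\varepsilon$ is fixed and the VC dimension is bounded.

The closest lower bound is by Arvind, Köbler, Kuhnert and Vasudev (2012), who show that approximating the edit distance within any constant factor is NP-hard. O'Donnell, Wright, Wu and Zhou (2014) show, under Feige's random 3XOR hypothesis, that for sparse graphs an arbitrarily small fraction of mismatched edges is hard to distinguish from a fixed fraction. Further hardness results concern operator norms (Gervens and Grohe, 2022) and distortion and Gromov–Wasserstein distances (Breitung, Gervens and Pörzgen, 2026). Replacing nodes by many twins turns such results into large *additive* gaps, but it inflates the cost of the good alignment too. The difficulty is to make the far case nearly quadratic while the close case keeps very few edits.

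We borrow several ideas. Encoding linear equations in the symmetries of a graph is due to Cai, Fürer and Immerman (1992); see Berkholz and Grohe (2017) for other groups. Bürgisser, Doğan, Makam, Walter and Wigderson (2024) relate the closest vector problem to distances between orbits of torus actions. Our limit on NP-hardness combines the non-isomorphism protocol of Goldreich, Micali and Wigderson (1991) with the approach that Goldreich and Goldwasser (2000) used for lattices.

## 3 Notation and preliminaries

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | number of graphs | $k$ | lattice dimension |
| $m$ | number of nodes | $My=c$ | integer linear system |
| $e$ | edit distance | $K$ | size of the system |
| $\rho$ | range of a norm | $q,q'$ | coprime moduli, $Q=qq'$ |

Graphs are simple, undirected and unweighted. Logarithms are in base $2$. A bijection $\pi$ between the nodes of $A$ and $A'$ has the *mismatch matrix* $\Delta_{ij}=A_{ij}-A'_{\pi(i)\pi(j)}$. We consider three kinds of norms, each with a *range* $\rho$:

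- the element-wise norm $\|\Delta\|_p$, for fixed $1\le p<\infty$, with $\rho=m^{2/p}$;
- the operator norm $\|\Delta\|_{p\to p}$, for $1\le p\le\infty$, with $\rho=m$;
- the cut norm $\|\Delta\|_\square=\max_{U,V}\big|\sum_{i\in U,j\in V}\Delta_{ij}\big|$, with $\rho=m^2$.

Every nonzero mismatch matrix has norm between $1$ and $\rho$. Its entries are in $\{0,\pm1\}$, which, with Hölder's inequality, gives

$$\|\Delta\|_p^p=\|\Delta\|_1\ge\|\Delta\|_\square,\qquad \|\Delta\|_{p\to p}\ge\|\Delta\|_\square/m.\tag{2}$$

If the mismatched pairs form a matching, then $\|\Delta\|_{p\to p}\le1$.

**Definition 1** (Safavi and Bento, 2019). Permutation matrices $\{P_{i,j}\}$ are *consistent* if $P_{i,j}P_{j,l}=P_{i,l}$ for all $i,j,l$. The $\mathcal G$-align and Fermat distances are

$$d_{\mathcal G}(A_{1:n})=\min_{\{P_{i,j}\}\text{ consistent}}\ \sum_{i<j}\|A_iP_{i,j}-P_{i,j}A_j\|,\qquad d_F(A_{1:n})=\min_{A}\sum_i d(A_i,A).$$

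An *$n$-metric* is a non-negative symmetric function $D$ that vanishes exactly when all the graphs are isomorphic and satisfies $D(A_{1:n})\le\sum_{i=1}^nD(A^i_{1:n,n+1})$. Here $A^i_{1:n,n+1}$ is $A_{1:n}$ with $A_i$ replaced by $A_{n+1}$.

For the element-wise $1$-norm we write $e=d/2$ and $e_{\mathcal G}=d_{\mathcal G}/2$. The next lemma is the center-star argument of Gusfield (1993).

**Lemma 1.** *Pairwise alignments can be turned, in polynomial time, into consistent ones with at most twice the total cost. With $\Sigma=\sum_{i<j}d(A_i,A_j)$, we have $\Sigma\le d_{\mathcal G}\le2\Sigma$ and $\Sigma/(n-1)\le d_F\le2\Sigma/n$.*

*Proof.* Suppose the pairwise alignments have total cost $\Sigma'$. Some graph $A_o$ has total cost at most $2\Sigma'/n$ to the others. The alignments $P_{i,o}P_{j,o}^\top$, with $P_{o,o}=I$, are consistent. By the triangle inequality they cost at most $(n-1)2\Sigma'/n$. For $d_F$, take $\Sigma'=\Sigma$ and $A=A_o$ for the upper bound. For the lower bound, sum $d(A_i,A_j)\le d(A_i,A)+d(A_j,A)$ over all pairs. ∎

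Algorithms may be randomized, with success probability $2/3$. To *approximate within $\gamma$* is to return a number between the true value and $\gamma$ times that value.

**Definition 2.** An instance of $\mathrm{GapCVP}_\gamma$ consists of a nonsingular $B\in\mathbb Z^{k\times k}$, a target $t\in\mathbb Z^k$ and a rational $r>0$. Let $\operatorname{dist}=\min_{z\in\mathbb Z^k}\|Bz-t\|_2$. The task is to distinguish $\operatorname{dist}\le r$ from $\operatorname{dist}>\gamma(k)r$.

**Assumption 1.** For every constant $a$, $\mathrm{GapCVP}_{k^a}$ has no quasi-polynomial-time algorithm.

**Assumption 2.** For some $\alpha\in(0,1)$, $\mathrm{GapCVP}_{2^{k^\alpha}}$ cannot be solved in time $2^{k^\alpha}$ times a polynomial in the input length.

Both are worst-case assumptions of the kind on which lattice cryptography rests (Peikert, 2016). Assumption 2 is used only in Theorem 4.

## 4 Approximate $n$-metrics for multi-graph alignment

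### 4.1 A first attempt: truncated distances

For an integer $1\le T\le m^2/2$, let

$$D_T(A_{1:n})=\sum_{i<j}\min\{e(A_i,A_j),T\}.$$

In particular, $D_1$ counts the non-isomorphic pairs.

**Theorem 1.** *$D_T$ is an $n$-metric and $D_T\le e_{\mathcal G}$. In time $n^{O(1)}m^{O(T)}\exp(\log^{O(1)}m)$, one can compute $D_T$ together with consistent alignments that have at most $(m^2/T)D_T$ mismatched pairs in total.*

*Proof.* The function $\delta=\min\{e,T\}$ is a metric on isomorphism classes. Hence

$$D_T(A_{1:n})\le(n-1)\sum_{i=1}^n\delta(A_i,A_{n+1})\le\sum_{i=1}^nD_T(A^i_{1:n,n+1}).$$

The other axioms and the bound $D_T\le e_{\mathcal G}$ are immediate.

For each pair of graphs, try all sets of fewer than $T$ edits, using the algorithm of Babai (2016). This either finds an optimal alignment or shows that $e\ge T$, in which case we take any alignment. In both cases there are at most $\frac{m^2}{2T}\delta$ mismatched pairs. Now apply Lemma 1. ∎

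For any of our norms, $D_1\le\Sigma\le\rho D_1$. So $D_1$, suitably scaled, approximates $d_{\mathcal G}$ and $d_F$ within $2\rho$.

### 4.2 No better exponent: a reduction from lattices

Our main result is the following unconditional reduction, which we prove in Section 6.

**Theorem 2.** *There are an absolute constant $C\ge1$ and a deterministic algorithm with the following properties. The input is an instance $(B,t,r)$ of dimension $k\ge2$ and integers $2\le n\le2^k$ and $k^C\le m\le2^{k/2}$. In time polynomial in $n$, $m$ and the input length, the algorithm outputs $n$ graphs on $m$ nodes such that:*

1. *If $\operatorname{dist}\le r$, there are consistent alignments under which the mismatches between any two of the graphs form a matching with at most $k^C$ edges.*
2. *If $\operatorname{dist}>m^3r$, every alignment of any two of the graphs has $\|\Delta\|_\square\ge m^2/k^C$.*

Choosing $m$ in terms of $k$ gives the next two theorems. Their proofs are in Appendix C.

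**Theorem 3.** *Fix $n\ge2$, $\varepsilon\in(0,1)$ and one of the norms of Section 3. Under Assumption 1, no quasi-polynomial-time algorithm can do either of the following.*

1. *Distinguish $n$ graphs that can be consistently aligned, so that any two differ by a matching with at most $m^\varepsilon$ edges, from $n$ graphs whose pairwise distances in the cut norm are all at least $m^{2-\varepsilon}$.*
2. *Approximate $d_{\mathcal G}$ or $d_F$ within $\rho^{1-\varepsilon}$.*

For $n=2$, the best tractable approximation exponent is therefore $2$ for the edit and cut distances, and $1$ for the Frobenius and spectral distances.

**Remark 1.** If Assumption 1 is made only for polynomial time, the same proof excludes polynomial-time algorithms. The proof also lets $n$ grow polynomially with $m$, so it applies to the diameter problem of Section 1.

Under the stronger assumption, the trade-off in Theorem 1 also has the right form.

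**Theorem 4.** *Under Assumption 2 there is $\beta>0$ with the following property. Fix $n\ge2$. Let $T=\lceil\log^am\rceil$ with a constant $a\ge1/\beta$, or $T=\lceil m^a\rceil$ with a constant $0<a\le1$. Then $e_{\mathcal G}$ cannot be approximated within $m^2/T$ in time $2^{T^\beta}m^{O(1)}$.*

For these $T$, improving on the trivial factor $m^2$ by a factor $T$ thus takes time $2^{T^{\Theta(1)}}$.

Fractional alignments do not avoid the obstruction. For metrics $\delta,\delta'$ on $m$ points with uniform weights, the Gromov–Wasserstein distance is given by

$$\mathrm{GW}_p^p=m^{-2}\min_X\sum_{i,j,u,v}X_{iu}X_{jv}\,|\delta(i,j)-\delta'(u,v)|^p,$$

where $X$ is doubly stochastic.

**Corollary 1.** *Under Assumption 1, for fixed $1\le p<\infty$ and $\varepsilon\in(0,1)$, $\mathrm{GW}_p$ cannot be approximated within $m^{(2-\varepsilon)/p}$ in quasi-polynomial time.*

*Proof.* Give adjacent nodes distance $1$, and other distinct nodes distance $2$. Then

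$$\min_X\sum_{i,j,u,v}X_{iu}X_{jv}|A_{ij}-A'_{uv}|\le m^2\,\mathrm{GW}_p^p\le2e(A,A').$$

The left side is the fractional edit distance, which is at least an absolute constant times $e(A,A')$ (Pikhurko, 2010). Apply Theorem 3 with $n=2$. ∎

## 5 A slowly drifting symmetry: an illustrative example

Take node sets $\mathbb Z_3$ and $\mathbb Z_5$, and number the $15$ pairs between them by $j\mapsto(j\bmod3,\ j\bmod5)$. Let the edges be the pairs $j=1,\dots,7$:

$$(1,1),\ (2,2),\ (0,3),\ (1,4),\ (2,0),\ (0,1),\ (1,2).$$

Adding $1$ to every label moves every node. Yet the edge set only loses $(1,1)$ and gains $(2,3)$. Adding $7$ produces a disjoint edge set. As in a vernier caliper, two coarse scales together measure a fine displacement.

**Definition 3.** Let $q,q'>1$ be odd and coprime, and put $Q=qq'$ and $h=(Q-1)/2$. The *vernier* is the bipartite graph on the *rings* $R=\mathbb Z_q$ and $R'=\mathbb Z_{q'}$ whose edges are $(j\bmod q,\ j\bmod q')$ for $1\le j\le h$. The *shift by $y$* adds $y$ to the labels in both rings.

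**Lemma 2.** *Let $\Delta$ be the mismatch matrix of the shift by an integer $y$ with $|y|\le h$.*

1. *If $|y|\le1$, the mismatches form a matching with at most two edges.*
2. *If $q,q'\ge64$ and $|y|\ge Q/8$, there are $U\subseteq R$ and $V\subseteq R'$ with $|U|\ge q/32$, $|V|\ge q'/32$ and $\Delta=1$ on $U\times V$.*

*Proof.* By the Chinese remainder theorem, the pairs in $R\times R'$ are indexed by $j\in\mathbb Z_Q$. With $I=\{1,\dots,h\}$, the entry of $\Delta$ at pair $j$ is $\mathbf 1[j\in I]-\mathbf 1[j+y\in I]$.

For $y=\pm1$, exactly two indices are mismatched, and they differ by $h$. Since $2h\equiv-1\pmod Q$, neither $q$ nor $q'$ divides $h$. The two pairs therefore share no node. The case $y=0$ is trivial.

For part 2, the entry equals $1$ on $|y|$ consecutive indices. These are $h-y+1,\dots,h$ if $y>0$, and $1,\dots,|y|$ if $y<0$. Let $j_0$ be the first of them.

Define the *position* of $u\in R$ as the index of $(u,0)$, and that of $u'\in R'$ as the index of $(0,u')$. The index of $(u,u')$ is the sum of the two positions. The positions in $R$ are all the multiples of $q'$ in $\mathbb Z_Q$, and those in $R'$ are all the multiples of $q$.

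Put $w=\lfloor|y|/2\rfloor$. Let $U$ consist of the nodes of $R$ with position in $[j_0,j_0+w)$, and $V$ of the nodes of $R'$ with position in $[0,w)$. Then $\Delta=1$ on $U\times V$. Moreover, $|U|\ge\lfloor w/q'\rfloor\ge q/16-2\ge q/32$, and likewise for $V$. ∎

## 6 Moving from lattices to graphs

Call an integer matrix $M$ *simple of size $K$* if it has at most $K$ rows and at most $K$ columns, and if every row has $1$-norm at most $6$ and contains an entry $\pm1$. The following lemma is proved in Appendix A.

**Lemma 3.** *From $(B,t,r)$ one can compute, in polynomial time, a simple matrix $M$ of size $O(k^8)$ and a $0/1$ vector $c$ such that:*

1. *If $\operatorname{dist}\le r$, then $My=c$ has a $0/1$ solution.*
2. *If $My=c$ has an integer solution with $\|y\|_\infty\le\Gamma$, for an integer $1\le\Gamma\le2^k$, then $\operatorname{dist}\le4\sqrt k\,\Gamma r$.*

We represent each variable by the shift of a vernier. A gadget that lists the solutions of an equation modulo $Q$ would need too many nodes. We therefore take $Q$ to be a product of small primes and impose each equation modulo each prime.

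**Parameters.** Fix $m$ and a simple matrix $M$ of size $K$. Let $\lambda=O(\log^2m)$ be the $2\lceil\log m\rceil$-th odd prime, and put

$$s=\left\lfloor\frac{m}{48K^2\lambda^7}\right\rfloor.$$

We assume $s\ge64$. Multiply the odd primes in increasing order until the product is at least $s$, and call it $q$. Do the same with the subsequent primes to obtain $q'$. Then $Q=qq'$ is squarefree, its prime factors are at most $\lambda$, and $s\le q,q'\le\lambda s$.

A *block* is an independent set of $s$ nodes that all have the same neighbors. Joining something to a block means joining it to every node of the block.

**Definition 4.** For a $0/1$ vector $c$, the graph $G(c)$ has the following *classes* of nodes.

1. For each variable $v$, there are two classes $R_v=\mathbb Z_q$ and $R'_v=\mathbb Z_{q'}$, which form a vernier.
2. For each variable $v$ and prime $\ell\mid Q$, there are two classes $X_{v,\ell}$ and $X'_{v,\ell}$. Each consists of $\ell$ blocks indexed by $\mathbb Z_\ell$. Block $x$ of $X_{v,\ell}$ is joined to block $x+1$ of $X'_{v,\ell}$. In the ring of $v$ whose size is divisible by $\ell$, node $u$ is joined to block $u\bmod\ell$ of both classes.
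3. For each row $i$ of $M$ and prime $\ell\mid Q$, there is a class $E_{i,\ell}$. It has one block for each assignment $\sigma$ of residues to the variables of row $i$ such that $\sum_vM_{iv}\sigma_v\equiv c_i\pmod\ell$. Block $\sigma$ is joined to block $\sigma_v$ of $X_{v,\ell}$, for each variable $v$ of the row.

Number these classes $1,\dots,g$, in an order independent of $c$, and let $N$ be their total number of nodes. Add sets $Z_1,\dots,Z_g$ of $2N$ new nodes each, and join every node of class $j$ to all of $Z_1\cup\dots\cup Z_j$. Finally, add isolated nodes until there are $m$ nodes. All the added nodes form class $0$.

Each row has at most six variables and a coefficient $\pm1$. So the number of blocks of $E_{i,\ell}$ lies between $1$ and $\lambda^5$ and does not depend on $c$. We have $g\le4K\lambda$ and $s\le N\le g\lambda^5s$. Hence $(2g+1)N\le48K^2\lambda^7s\le m$, and the construction fits on $m$ nodes.

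**Lemma 4.** *If $My=c'-c$ with $y$ having entries in $\{0,\pm1\}$, there is an alignment $\pi_y$ from $G(c)$ to $G(c')$ whose mismatches form a matching with at most $2K$ edges. Composing such alignments adds their vectors $y$.*

*Proof.* Shift the vernier of $v$ by $y_v$. In $X_{v,\ell}$ and $X'_{v,\ell}$, send block $x$ to block $x+y_v$. In $E_{i,\ell}$, send block $\sigma$ to block $\sigma+y$, which exists in $G(c')$ because $My=c'-c$. Keep the order of the nodes inside each block, and fix class $0$.

This preserves every adjacency and non-adjacency except inside the verniers. The verniers are disjoint, so Lemma 2 gives the first claim. The second follows from the definition. ∎

The converse holds for arbitrary alignments, and even in the cut norm. Its proof is in Appendix B.

**Lemma 5.** *If some alignment from $G(c)$ to $G(c')$ has*

$$\|\Delta\|_\square<\frac{s^2}{1536K\lambda^{16}},\tag{3}$$

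*then $My=c'-c$ has an integer solution with $\|y\|_\infty\le m^2$.*

*Proof of Theorem 2.* Let $M^0y=c^0$ be the system from Lemma 3, and let $M$ be block diagonal with $\lceil\log n\rceil$ copies of $M^0$. For $1\le i\le n$, let $c^{(i)}$ equal $c^0$ in the copies where the binary expansion of $i-1$ has a one, and $0$ in the others. Output $G(c^{(1)}),\dots,G(c^{(n)})$.

Here $K=O(k^9)$ and $\lambda=O(k^2)$. For a large enough absolute constant $C$, the condition $m\ge k^C$ therefore gives $s\ge64$, $m\ge4\sqrt k$ and $2K\le k^C$, and makes the right side of (3) at least $m^2/k^C$.

Suppose $\operatorname{dist}\le r$. Let $y^0$ be a $0/1$ solution of $M^0y=c^0$, and form $y^{(i)}$ from $y^0$ in the same way as $c^{(i)}$ from $c^0$. By Lemma 4, the alignments $\pi_{y^{(j)}-y^{(i)}}$ are consistent and satisfy part 1.

Conversely, suppose two of the graphs have an alignment with $\|\Delta\|_\square<m^2/k^C$. Lemma 5 gives an integer solution of $My=c^{(j)}-c^{(i)}$ with $i\ne j$ and $\|y\|_\infty\le m^2\le2^k$. In some copy the right side is $\pm c^0$. Restrict $y$ to that copy, changing its sign if needed. Lemma 3 then gives $\operatorname{dist}\le4\sqrt k\,m^2r\le m^3r$, which proves part 2. ∎

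## 7 The limits of NP-hardness

One might hope to replace Assumption 1 by an assumption about NP. The next theorem, proved in Appendix D, shows that a Karp reduction is unlikely to reach any exponent above $1$.

**Theorem 5.** *Let $\mu=m\lceil\log m\rceil$. Given any number of graphs on $m\ge2$ nodes and a threshold $\tau\ge0$, the problem of distinguishing $e_{\mathcal G}\le\tau$ from $e_{\mathcal G}>16\mu\tau$ is in coAM. Hence it is not NP-hard under Karp reductions unless the polynomial hierarchy collapses.*

Between the factors $16\mu$ and $m^{2-\varepsilon}$, the edit distance thus behaves like lattice problems at polynomial factors: it is intractable under Assumption 1, yet unlikely to be NP-hard.

## 8 Future work

We do not know whether lattices are the only obstruction. Does an oracle for $\mathrm{GapCVP}_{k^a}$, for an arbitrary constant $a$, give a tractable $m^{2-\varepsilon}$-approximation of the edit distance for some $\varepsilon=\varepsilon(a)>0$?

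Our far instances stay below $m^2$ by at least a polylogarithmic factor. Some loss is unavoidable for lower bounds against quasi-polynomial time, because of the algorithm of Arora, Frieze and Kaplan. Our results leave open whether $m^\varepsilon$ edits can be distinguished from $\Omega(m^2)$ edits in polynomial time with an isomorphism oracle.

## A Proof of Lemma 3

We use two published results.

**LLL reduction** (Lenstra, Lenstra and Lovász, 1982). In polynomial time one can find a basis $b_1,\dots,b_k$ of $B\mathbb Z^k$ whose Gram–Schmidt vectors satisfy $b_i=b_i^*+\sum_{j<i}\nu_{ij}b_j^*$ with $|\nu_{ij}|\le\frac12$, and $\|b_j^*\|^2\le2^{i-j}\|b_i^*\|^2$ for $j\le i$.

**Coefficient reduction** (Frank and Tardos, 1987). Given $w\in\mathbb Q^D$ and a positive integer $H$, one can compute in polynomial time $\bar w\in\mathbb Z^D$ with $\|\bar w\|_\infty\le2^{4D^3}H^{D(D+2)}$ such that $w\cdot u$ and $\bar w\cdot u$ have the same sign for all $u\in\mathbb Z^D$ with $\|u\|_1<H$.

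**Bounding the solution.** Replace $B$ by an LLL-reduced basis. Subtract a lattice vector from $t$ so that $t=B\xi$ with $\xi\in[0,1)^k$. Let $Bz$ be a closest vector, and write $t-Bz=\sum_j\theta_jb_j^*$.

By changing $z_i,z_{i-1},\dots,z_1$ in turn, we could make $|\theta_1|,\dots,|\theta_i|\le\frac12$ without affecting the later coordinates. The optimality of $z$ therefore gives

$$\theta_i^2\|b_i^*\|^2\le\tfrac14\sum_{j\le i}\|b_j^*\|^2\le2^k\|b_i^*\|^2.$$

We have $\theta_j=(\xi_j-z_j)+\sum_{i>j}\nu_{ij}(\xi_i-z_i)$. Downward induction on $j$ yields $|\xi_j-z_j|\le2^{k/2}(3/2)^{k-j}$. Hence $\|z\|_\infty<4^k$.

**Shortening the coefficients.** For each row $B_i$, apply coefficient reduction to $(B_i,t_i,r)$ with $H=2^{6k}$. This gives integers $(\bar B_i,\bar t_i,\bar r_i)$ with $O(k^3)$ bits each, and $\bar r_i\ge1$. Consider integers $z,J$ with $\|z\|_\infty\le2\cdot8^k$ and $1\le J\le4\cdot2^k$. The vectors $(z,-1,-J)$ and $(-z,1,-J)$ have $1$-norm less than $H$, so

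$$|B_iz-t_i|\le Jr\iff|\bar B_iz-\bar t_i|\le J\bar r_i.\tag{4}$$

**Writing the arithmetic in digits.** We encode the equations

$$\bar B_i(z^+-z^-)-\bar t_i=\eta_i^+-\eta_i^-\qquad(1\le i\le k).\tag{5}$$

A *register* is a list $x_0,\dots,x_{L-1}$ of integer variables, with *value* $\sum_j2^jx_j$. Each $z_j^\pm$ has a register in which only the lowest $2k$ digits are free. Each $\eta_i^\pm$ has one in which only the lowest $\lfloor\log\bar r_i\rfloor+1$ digits are free. The other digits, and those of registers that hold constants, are fixed by equations $x_j=0$ or $x_j=1$.

To add two registers $x,x'$, possibly equal, introduce a new register $x''$ and carries $w_0,\dots,w_L$, with

$$w_0=w_L=0,\qquad x_j+x'_j+w_j-x''_j-2w_{j+1}=0\quad(0\le j<L).\tag{6}$$

Multiplying by $2^j$ and summing shows that, in *every integer solution*, the value of $x''$ is the sum of the values of $x$ and $x'$. If $x,x'$ are binary and this sum is less than $2^L$, then (6) has a binary solution.

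Rearrange each equation (5) so that all coefficients and constants are non-negative. Compute both sides by doubling and adding, and equate the two results digit by digit. There are $O(k^5)$ additions in total, and $L=O(k^3)$ prevents overflow on binary inputs. The resulting system $My=c$ is simple of size $O(k^8)$, and $c$ is binary.

**Correctness.** If $\operatorname{dist}\le r$, a closest vector has $\|z\|_\infty<4^k$ and, by (4), $|\bar B_iz-\bar t_i|\le\bar r_i$. The positive and negative parts of $z_j$ and of $\bar B_iz-\bar t_i$ fit in their registers. This gives a binary solution.

Conversely, take an integer solution with $\|y\|_\infty\le\Gamma\le2^k$. The register values satisfy (5), with $|z_j^\pm|\le4^k\Gamma$ and $|\eta_i^\pm|\le2\bar r_i\Gamma$. Apply (4) to $z=z^+-z^-$ with $J=4\Gamma$. This gives $\|Bz-t\|_\infty\le4\Gamma r$, and hence $\operatorname{dist}\le4\sqrt k\,\Gamma r$. ∎

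## B Proof of Lemma 5

Let $\pi$ be the alignment and $\kappa=\|\Delta\|_\square$. For any node set $V$, splitting the rows by the sign of their sum gives

$$\sum_i\Big|\sum_{j\in V}\Delta_{ij}\Big|\le2\kappa.\tag{7}$$

**Classes are almost preserved.** In both graphs, a node of class $j\in\{0,\dots,g\}$ has degree in $[2jN,(2j+1)N]$. Degrees in different classes thus differ by at least $N\ge s$. By (7), with $V$ the set of all nodes, $\pi$ changes the class of at most $2\kappa/s<s/2$ nodes.

**Blocks induce a map.** Let $W$ be a block of $G(c)$. At least $s/2$ of its nodes keep their class, and that class has at most $\lambda^5$ blocks. So some $W^\circ\subseteq W$ with $|W^\circ|\ge s/(2\lambda^5)$ is mapped into a single block of the same class of $G(c')$. Call this block $f(W)$. Writing $\sim$ for adjacency, we have for every node $i$

$$\sum_{j\in W^\circ}\Delta_{ij}=|W^\circ|\,\big(\mathbf 1[i\sim W]-\mathbf 1[\pi(i)\sim f(W)]\big).$$

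By (7), the two indicators differ for at most $4\lambda^5\kappa/s$ nodes $i$.

Call a node *good* if it keeps its class and the two indicators agree for every block $W$. There are at most $4K\lambda^6$ blocks. By (3), the number of nodes that are not good is at most

$$\frac{2\kappa}s+4K\lambda^6\cdot\frac{4\lambda^5\kappa}s\le\frac{24K\lambda^{11}\kappa}s<\frac{s}{64\lambda^5}.\tag{8}$$

In particular, every $W^\circ$ contains a good node $i$. If $W\sim W'$, then $i\sim W'$, so $\pi(i)\sim f(W')$. Since $\pi(i)\in f(W)$, we conclude that

$$W\sim W'\implies f(W)\sim f(W').\tag{9}$$

**The map is a shift.** Fix $v$ and a prime $\ell\mid Q$. Let $\phi,\phi':\mathbb Z_\ell\to\mathbb Z_\ell$ describe $f$ on $X_{v,\ell}$ and $X'_{v,\ell}$.

Let $x\in\mathbb Z_\ell$. The ring attached to these classes has at least $s/\lambda$ nodes congruent to $x$ modulo $\ell$, so by (8) one of them is good. For any such good node $u$, the image $\pi(u)$ lies in the same ring and is adjacent to block $\phi(x)$ of $X_{v,\ell}$ and block $\phi'(x)$ of $X'_{v,\ell}$. Thus

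$$\phi(x)\equiv\pi(u)\equiv\phi'(x)\pmod\ell.\tag{10}$$

By (9), we also have $\phi'(x+1)=\phi(x)+1$. Together these give $\phi(x)=x+y_{v,\ell}$ for some residue $y_{v,\ell}$.

Let $y_v\in[-h,h]$ be the integer congruent to $y_{v,\ell}$ modulo every prime $\ell\mid Q$. Because $q$ and $q'$ are squarefree, (10) shows that $\pi(u)=u+y_v$ for every good node $u$ of either ring of $v$.

**The equations hold modulo $Q$.** Take any block $\sigma$ of $E_{i,\ell}$ in $G(c)$. By (9), $f(\sigma)$ is adjacent to block $\sigma_v+y_v$ of $X_{v,\ell}$, for each variable $v$ of row $i$. Hence $f(\sigma)=\sigma+y$. The assignments $\sigma$ and $f(\sigma)$ satisfy row $i$ with right sides $c_i$ and $c'_i$, respectively. Subtracting, and letting $i$ and $\ell$ vary, we obtain

$$My\equiv c'-c\pmod Q.\tag{11}$$

**The shifts are small.** Suppose that $|y_v|\ge Q/8$ for some $v$. Take the sets $U,V$ from Lemma 2, each of size at least $s/32$, and keep only their good nodes. By (8), each retains at least $s/64$ nodes. On these nodes $\pi$ is the shift by $y_v$, so $\Delta=1$ on their product. This gives $\kappa\ge s^2/4096$, which contradicts (3) because $\lambda\ge3$.

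Therefore $\|y\|_\infty<Q/8\le m^2$. Each entry of $My-(c'-c)$ then has absolute value less than $6Q/8+1\le Q$. By (11), it is zero. ∎

## C Proofs of Theorems 3 and 4

We may assume that $k$ is large. For bounded $k$, the closest vector problem is solved in polynomial time by trying all $z$ with $\|z\|_\infty<4^k$, as in Appendix A.

*Proof of Theorem 3.* Apply Theorem 2 with $m=k^{\lceil C/\varepsilon\rceil}$. Its hypotheses hold for large $k$, and $k^C\le m^\varepsilon$. An algorithm for part 1 would therefore solve $\mathrm{GapCVP}_{k^a}$ with $a=3\lceil C/\varepsilon\rceil$.

For part 2, use part 1 with $\varepsilon'=\varepsilon/2$. By (2), all pairwise distances satisfy the following bounds.

| Norm | Close case | Far case |
|---|---|---|
| element-wise | $d\le(2m^{\varepsilon'})^{1/p}$ | $d\ge m^{(2-\varepsilon')/p}$ |
| operator | $d\le1$ | $d\ge m^{1-\varepsilon'}$ |
| cut | $d\le2m^{\varepsilon'}$ | $d\ge m^{2-\varepsilon'}$ |

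In each row, the ratio of the two bounds is at least $\rho^{1-\varepsilon'}/2$. By Lemma 1, the values of $d_{\mathcal G}$, and those of $d_F$, are separated in the two cases by a factor at least $\rho^{1-\varepsilon'}/4$. This exceeds $\rho^{1-\varepsilon}$ for large $m$. ∎

*Proof of Theorem 4.* Put $\beta=\alpha/(6C)$. Given $k$, let $m$ be the least integer with $T(m)\ge k^{3C}$. For large $k$ we have $T\le2k^{3C}$, $m\ge T$, and

$$\log m\le T^\beta\le2k^{\alpha/2}.$$

So Theorem 2 applies, and $m^3\le2^{k^\alpha}$. Its two cases give $e_{\mathcal G}\le\binom n2k^C$ and $e_{\mathcal G}\ge\binom n2m^2/(2k^C)$. The ratio of these bounds exceeds $m^2/T$. The supposed algorithm would thus solve $\mathrm{GapCVP}_{2^{k^\alpha}}$ in time $2^{O(k^{\alpha/2})}$ times a polynomial in the input length, contrary to Assumption 2. ∎

## D Proof of Theorem 5

We give an interactive proof for the case $e_{\mathcal G}>16\mu\tau$. Write $e_{ij}=e(A_i,A_j)$. By Lemma 1, this case implies $\sum_{i<j}e_{ij}>8\mu\tau$, whereas $e_{\mathcal G}\le\tau$ implies $\sum_{i<j}e_{ij}\le\tau$. If $m!\le10n^2$, the verifier computes all $e_{ij}$ directly in polynomial time. So assume $m!>10n^2$.

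**Protocol.** The prover sends integers $0\le x_{ij}\le m^2$ whose sum exceeds $8\mu\tau$. For each pair with $x_{ij}>0$, the verifier independently does the following.

1. It secretly chooses $A_i$ or $A_j$ with equal probability, and relabels the chosen graph uniformly at random.
2. It reveals the adjacency of each pair of nodes independently with probability $\omega_{ij}=\min\{1,2\mu/x_{ij}\}$.
3. It asks the prover which graph was chosen.

The verifier accepts if all the answers are correct.

**Completeness.** The prover sends $x_{ij}=e_{ij}$. It can answer a test correctly unless some relabeling of the other graph agrees with all the revealed entries. This is impossible if $\omega_{ij}=1$, since $e_{ij}>0$. Otherwise it has probability at most

$$m!\,(1-\omega_{ij})^{e_{ij}}\le m!\exp(-2\mu)\le1/m!.$$

By a union bound, the verifier accepts with probability at least $9/10$.

**Soundness.** If $\sum e_{ij}\le\tau$, some pair has $x_{ij}>8\mu e_{ij}$, and so $\omega_{ij}e_{ij}<1/4$. Couple the relabelings of $A_i$ and $A_j$ through an optimal alignment, and reveal the same positions in both. The two messages then differ with probability at most $\omega_{ij}e_{ij}$. The other tests are independent of this one. Any prover therefore passes it with probability at most $\frac12+\frac18=\frac58$.

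A constant-round private-coin protocol with a constant gap can be converted into an AM protocol (Goldwasser and Sipser, 1986; Babai and Moran, 1988). So the problem is in coAM. A Karp reduction to it from an NP-complete problem would give $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy (Boppana, Håstad and Zachos, 1987). ∎
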